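# Admissible Improvement on the Moore–Penrose Estimator of the Precision Matrix of a Singular Wishart Distribution under a Weighted Quadratic Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $W$ have a $p$-dimensional Wishart distribution with $n$ degrees of freedom and positive definite covariance matrix $\Sigma$, where $p>n\ge2$. We estimate $\Sigma^{-1}$ from $W$ under the loss $\mathrm{tr}\,(\delta-\Sigma^{-1})^2W^2$. Kubokawa and Srivastava found ridge-type empirical Bayes estimators that dominate $pW^+$, the best multiple of the Moore–Penrose inverse. Here a hierarchical Bayes estimator is constructed which is positive definite, requires only one-dimensional integration, and is admissible. At every $\Sigma$ it lowers the risk of $pW^+$ by more than $(1-1/n)(1-2/n)\kappa$, where $\kappa=n(n^2-1)/3$. For $n\ge15$ it also dominates those ridge-type estimators. No estimator can guarantee a reduction larger than $\kappa$, and for $n\ge3$ a second admissible estimator, in closed form, attains this bound. Finally, the ridge rules based on the arithmetic and geometric means of the eigenvalues, whose status was left open, are shown not to dominate $pW^+$.

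*Key words and phrases:* Admissibility, Cauchy determinant, dominance, hierarchical Bayes estimator, Moore–Penrose inverse, precision matrix, ridge estimator, singular Wishart distribution.

## 1 Introduction

When the dimension exceeds the degrees of freedom, the sample covariance matrix cannot be inverted, and the precision matrix is commonly estimated by a Moore–Penrose inverse or a ridge inverse. Kubokawa and Srivastava (2008), referred to below as KS, compared these two choices in terms of exact risk. They extended the Stein–Haff identity to the singular case and proved that a suitably chosen ridge inverse is uniformly better. This article asks how large a uniform improvement can be, and whether it can be obtained by an explicit estimator that cannot itself be improved.

Let $W=YY^\top\sim\mathcal W_p(\Sigma,n)$, where the $n$ columns of $Y$ are independent $\mathcal N_p(0,\Sigma)$ vectors. Throughout, $\Sigma>0$, $\Omega=\Sigma^{-1}$ and $p>n\ge2$. An estimator is a measurable function of $W$ whose values are symmetric matrices. Admissibility refers to this whole class; as in KS, a sample mean is not used. We work with the loss of their ridge theory,
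$$L_2(\delta,\Sigma)=\mathrm{tr}\,(\delta-\Omega)^2W^2=\|(\delta-\Omega)W\|^2,$$
where $\|\cdot\|$ is the Frobenius norm. Write $R_2$ for the risk. The best multiple of the Moore–Penrose inverse is $pW^+$, and we define
$$G(\Sigma,\delta)=R_2(\Sigma,pW^+)-R_2(\Sigma,\delta),\qquad \kappa=n(n^2-1)/3 .$$
We call $G$ the *gain* and $\inf_\Sigma G(\Sigma,\delta)$ the *guaranteed gain* of $\delta$.

Propositions 3.2 and 3.3 of KS show that $p(W+\hat\lambda I_p)^{-1}$ dominates $pW^+$ for two choices of $\hat\lambda$. Their work continues that of Efron and Morris (1976) and Haff (1979) on the nonsingular case. Dominance over multiples of $W^+$ was later extended to scale mixtures of Wishart matrices by Boukehil, Fourdrinier, Mezoued and Strawderman (2021), and Chételat and Wells (2016) treated singular $\Sigma$. Wang, Pan, Tong and Zhu (2015), Bodnar and Parolya (2024) and Bodnar, Derumigny and Parolya (2026) tune ridge-type and polynomial rules by random matrix theory, with asymptotic guarantees under other losses. Orthogonally invariant priors have been developed by Yang and Berger (1994), Berger, Sun and Song (2020) and Yekutieli, Xiang, Wallin and Bogdan (2026), with risks compared by simulation. To our knowledge, this literature gives no explicit admissible estimator that dominates $pW^+$ when $\Sigma>0$ and $p>n$.

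In Section 2 we show that the largest guaranteed gain is $\kappa$ and that, for $n\ge3$, an admissible estimator attains it. Section 3 contains the main result. For all $p>n\ge2$, a hierarchical prior on positive definite matrices has a posterior mean which is an explicit mixture of ridge inverses, is admissible, and has gain greater than $(1-1/n)(1-2/n)\kappa$. Section 4 shows that the dominating ridge rules of KS gain at most $4(n^2-1)$, so the order of the improvement rises from $n^2$ to $n^3$. The proofs are collected in the Appendix.

All results concern the $L_2$-loss, which depends on $\delta$ only through $\delta W$. We make no claim for the other two losses of KS, and we do not claim dominance over their singular Stein-type estimator.

## 2 Estimation of the precision matrix under the $L_2$-loss

Write $W=H_1LH_1^\top$, where $H_1=(h_1,\dots,h_n)$ has orthonormal columns and $L=\mathrm{diag}(\ell_1,\dots,\ell_n)$ with $\ell_1>\dots>\ell_n>0$. Put $t_i=\log\ell_i$ and $\Delta(\ell)=\prod_{i<j}(\ell_i-\ell_j)$. The estimators that we construct satisfy
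$$\delta W=D(u):=H_1\,\mathrm{diag}(p+u_1,\dots,p+u_n)\,H_1^\top \tag{2.1}$$
for a bounded vector $u$. The choice $u=0$ corresponds to $pW^+$. With $b_i=\ell_ih_i^\top\Omega h_i$ and $\mathbf 1=(1,\dots,1)^\top$, expanding the loss gives
$$G(\Sigma,\delta)=E\left[2u\cdot(b-p\mathbf 1)-|u|^2\right]. \tag{2.2}$$

### 2.1 A lower bound for the gain

For $0<\epsilon\le1$ define
$$s_i^\epsilon=\sum_{j\ne i}\epsilon\coth\frac{\epsilon(t_i-t_j)}2,\qquad s_i^0=\sum_{j\ne i}\frac2{t_i-t_j},\qquad r_i=n+1-2i .$$
Note that $|r|^2=\kappa$. Call a function of $t$ *regular* if it is bounded and has bounded continuous first derivatives on $t_1>\dots>t_n$. For regular $u$, the Stein–Haff identity of KS turns (2.2) into
$$G(\Sigma,\delta)=E\left[2u\cdot s^1-|u|^2+4\,\mathrm{div}\,u\right],\qquad \mathrm{div}\,u=\sum_i\frac{\partial u_i}{\partial t_i}. \tag{2.3}$$
The short derivation is recalled in Section A.1.

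If the divergence is ignored, the best choice in (2.3) is $u=s^1$, which has poles at equal eigenvalues. The vector $s^\epsilon$ has the same poles, so subtracting it removes them.

**Proposition 2.1** *Let $0\le\epsilon<1$, let $e$ be regular, and let $\delta$ satisfy (2.1) with $u=s^1-s^\epsilon+e$. Then, for every $\Sigma$,*
$$G(\Sigma,\delta)>(1-\epsilon^2)\kappa+E\left[2e\cdot s^\epsilon-|e|^2+4\,\mathrm{div}\,e\right]. \tag{2.4}$$
*If also $e_1\ge\dots\ge e_n$ and $\mathrm{div}\,e\ge0$, then*
$$G(\Sigma,\delta)>\kappa-E|e-\epsilon r|^2 . \tag{2.5}$$

### 2.2 The largest guaranteed gain

The Stein-type estimator $\delta^{S*}$ of KS, Proposition 2.16, has the form (2.1) with $u=r$.

**Proposition 2.2** *Every estimator, equivariant or not, has guaranteed gain at most $\kappa$. The estimator $\delta^{S*}$ attains this value, but it is inadmissible.*

To attain the bound with an admissible estimator, take positive constants $K$ and $C$ and set
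$$\psi_i=p+\sum_{j\ne i}\left\{\frac{\ell_i+\ell_j}{\ell_i-\ell_j}-\frac2{\log(\ell_i/\ell_j)}\right\}+\frac{4Kt_i}{C+|t|^2},$$
$$\delta^C=H_1\,\mathrm{diag}(\psi_i/\ell_i)\,H_1^\top+\frac{\psi_n}{\ell_n}(I_p-H_1H_1^\top). \tag{2.6}$$

**Proposition 2.3** *Let $n\ge3$, $N=n(n+1)/2$ and $N/2<K\le N-2$. Let $C$ be large enough to satisfy (A.5), a condition involving only $n$ and $K$. Then $\delta^C$ is positive definite and admissible, and $G(\Sigma,\delta^C)>\kappa$ for every $\Sigma$.*

This result is mainly of theoretical interest. The constant required by (A.5) is very large, the estimator depends on the unit of measurement, and its value on the null space of $W$ is a convention. The estimator of the next section has none of these drawbacks and gives up less than a fraction $3/n$ of the guaranteed gain.

## 3 Hierarchical Bayes estimator of the precision matrix

KS start from the prior $\Omega\sim\mathcal W_p(\lambda^{-1}I_p,f)$, whose posterior mean is $(n+f)(W+\lambda I_p)^{-1}$, and substitute an estimate of $\lambda$. Their multiplier $p$ corresponds formally to $f=p-n$, for which there is no Wishart distribution on positive definite matrices. We use several ridge parameters and integrate them against a hyperprior, as Strawderman (1971) did with the shrinkage parameter of a normal mean.

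### 3.1 Hierarchical Bayes procedures

Let $\alpha_0,\dots,\alpha_J$ be positive integers with sum at least $p$. For $\lambda=(\lambda_0,\dots,\lambda_J)$ with positive entries, let $\nu_\lambda$ be the law of $T_0+\dots+T_J$, where the $T_k\sim\mathcal W_p(\lambda_k^{-1}I_p,\alpha_k)$ are independent. This sum is positive definite almost surely. Given a measure $\omega$, consider the orthogonally invariant prior
$$\Pi(d\Omega)=|\Omega|^{-n/2}\int\prod_k\lambda_k^{-n\alpha_k/2}\,\nu_\lambda(d\Omega)\,\omega(d\lambda). \tag{3.1}$$

The factor $|\Omega|^{-n/2}$ cancels the determinant in the likelihood. By the Wishart Laplace transform, the marginal density of $Y$ is $(2\pi)^{-np/2}F(\ell)$, where
$$F(\ell)=\int\prod_{k=0}^J\prod_{i=1}^n(\ell_i+\lambda_k)^{-\alpha_k/2}\,\omega(d\lambda). \tag{3.2}$$
When $F$ is finite, the posterior of $\lambda$ is proportional to the integrand in (3.2). Given $\lambda$ and $W$, the $T_k$ are independent $\mathcal W_p((W+\lambda_kI_p)^{-1},\alpha_k)$. Therefore
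$$E[\Omega\mid W]=\sum_k\alpha_kE\left[(W+\lambda_kI_p)^{-1}\mid W\right],\qquad E[b_i\mid W]=-2\frac{\partial\log F}{\partial t_i}, \tag{3.3}$$
the first formula holding whenever its right side is finite.

We now choose
$$J=n-1,\qquad \alpha_0=a:=p-n+3,\qquad \alpha_1=\dots=\alpha_{n-1}=2 .$$
If all the $\lambda_k$ were fixed and equal, (3.1) would be proportional to the prior of KS with $f=p+1$. Instead, for $\eta\ge0$, we take
$$\omega(d\lambda)=\lambda_0^{(n-1)/2}e^{-\eta|\log\lambda_0|}\,d\lambda_0\;\omega_1(d\lambda_1\cdots d\lambda_{n-1}),$$
$$\omega_1(d\lambda_1\cdots d\lambda_{n-1})=\prod_{1\le j<k<n}(\lambda_j-\lambda_k)(\lambda_j^{1/n}-\lambda_k^{1/n})\prod_{k=1}^{n-1}\lambda_k^{1/n}\,d\lambda_k . \tag{3.4}$$
Denote the resulting prior by $\Pi_\eta$. The nonnegative weight $\omega_1$ has the form of the biorthogonal ensembles of Borodin (1999), and it can be integrated out exactly.

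Put $x_i=\ell_i^{1/n}$ and
$$\beta_i=\sum_{j\ne i}\left\{\frac1{\ell_i-\ell_j}-\frac{x_i}{n\ell_i(x_i-x_j)}\right\}\quad(1\le i\le n),\qquad \beta_0=\sum_{i=1}^n\frac1{\ell_i}\left\{\prod_{j\ne i}\frac{x_j}{x_j-x_i}-1\right\}.$$
Let $\rho_\eta$ be the probability measure on $(0,\infty)$ given by
$$\rho_\eta(d\lambda)\propto\lambda^{(n-1)/2}e^{-\eta|\log\lambda|}\prod_{i=1}^n(\ell_i+\lambda)^{-a/2}\,d\lambda .$$

**Proposition 3.1** *The posterior mean of $\Omega$ under $\Pi_\eta$ is finite and positive definite, and it equals*
$$\delta^{HB}_\eta=a\int_0^\infty(W+\lambda I_p)^{-1}\rho_\eta(d\lambda)+2H_1\,\mathrm{diag}(\beta_1,\dots,\beta_n)\,H_1^\top+2\beta_0(I_p-H_1H_1^\top). \tag{3.5}$$
*The prior $\Pi_\eta$ has finite mass when $\eta>0$.*

We write $\delta^{HB}=\delta^{HB}_0$. This estimator has no tuning constant, and it is equivariant under rotations and changes of scale.

### 3.2 Dominance and admissibility under the $L_2$-loss

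The following is the main result.

**Proposition 3.2** *Let $p>n\ge2$.*

(a) *The estimator $\delta^{HB}$ is admissible and, for every $\Sigma$,*
$$R_2(\Sigma,\delta^{HB})<R_2(\Sigma,pW^+)-\Big(1-\frac1n\Big)\Big(1-\frac2n\Big)\frac{n(n^2-1)}3 . \tag{3.6}$$

(b) *If $n\ge3$ and $0<\eta\le1/8$, then $\delta^{HB}_\eta$, which is the posterior mean under a proper prior, is admissible and dominates $pW^+$.*

The two parts of the hyperprior have separate roles in the proof. The parameters $\lambda_1,\dots,\lambda_{n-1}$ produce the term $s^1-s^{1/n}$ of Proposition 2.1, and hence the gain of order $n^3$. The parameter $\lambda_0$ produces the correction $e$, whose divergence is nonnegative by log-concavity.

## 4 Comparison with ridge-type empirical Bayes estimators

Let $\delta^{EB}(\hat\lambda)=p(W+\hat\lambda I_p)^{-1}$. For a constant $c>0$, KS consider
$$\hat\lambda_A=c\sum_i\ell_i,\qquad \hat\lambda_G=c\prod_i\ell_i^{1/n},\qquad \hat\lambda_H=c\Big/\sum_i\ell_i^{-1},$$
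and, for $c<n$, the root $\hat\lambda_M$ of $\sum_i\hat\lambda/(\ell_i+\hat\lambda)=c$. They prove dominance over $pW^+$ for $\hat\lambda_H$ and $\hat\lambda_M$ when $c\le2(n-1)/p$. They leave the other two rules undecided.

**Proposition 4.1** *Let $\hat\lambda$ be $\hat\lambda_H$ or $\hat\lambda_M$. Then $G(\Sigma,\delta^{EB}(\hat\lambda))\le2p(n+1)c$ for every $\Sigma$. Consequently $\delta^{HB}$ has strictly smaller risk than $\delta^{EB}(\hat\lambda)$ at every $\Sigma$ whenever*
$$c\le\frac{(n-1)^2(n-2)}{6np}.$$
*For $n\ge15$ this includes the whole range $c\le2(n-1)/p$.*

For example, if $\Sigma$ is a multiple of $I_p$, the risk of $pW^+$ is $np(n+1)$. In the range $c\le2(n-1)/p$, the two ridge rules remove less than a fraction $4/p$ of it. The estimator $\delta^{HB}$ removes more than a fraction $(n-1)^2(n-2)/(3n^2p)$, which tends to $1/(3\gamma)$ as $n\to\infty$ and $p/n\to\gamma$.

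When $p\ge2n-2$, no other choice of $\hat\lambda$ can raise the order of the guaranteed gain. The same argument settles the two undecided rules.

**Proposition 4.2** (a) *Let $p\ge2n-2$. Over all positive measurable functions $\hat\lambda(W)$, the largest guaranteed gain of $\delta^{EB}(\hat\lambda)$ is $(n-1)^2$.*

(b) *For all $p>n\ge2$ and $c>0$, each of $\delta^{EB}(\hat\lambda_A)$ and $\delta^{EB}(\hat\lambda_G)$ has larger risk than $pW^+$ at some $\Sigma$.*

## A Appendix

We first give a criterion for admissibility and two integral formulas, and then prove the propositions.

### A.1 Average gain and a criterion for admissibility

By Srivastava (2003), the density of $t$ on $t_1>\dots>t_n$ is
$$c_{n,p}\prod_i\ell_i^{(p-n+1)/2}\,\Delta(\ell)\,F_\Sigma(\ell),\qquad F_\Sigma(\ell)=|\Omega|^{n/2}\int\exp\Big\{-\frac12\sum_i\ell_ih_i^\top\Omega h_i\Big\}\,dH_1, \tag{A.1}$$
where $dH_1$ is the uniform distribution on the Stiefel manifold. Under the prior (3.1), the marginal density of $t$ is (A.1) with $F$ in place of $F_\Sigma$.

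The density (A.1) vanishes where two coordinates coincide and decays at least exponentially at infinity. Twice its logarithmic derivative in $t_i$ is $p+s_i^1-E[b_i\mid\ell]$. For regular $u$, integration by parts therefore gives $E[u\cdot(b-p\mathbf 1)]=E[u\cdot s^1+2\,\mathrm{div}\,u]$, which proves (2.3).

Since $b_i\ge0$ and $\sum_ib_i=\mathrm{tr}\,\Omega W\sim\chi^2_{np}$, the moment $E|b|^2$ is bounded uniformly in $\Sigma$. Let $\Pi$ be a nonzero, finite, orthogonally invariant prior. Let $m_\Pi$ be the marginal measure of $W$, and put $u^\Pi=E[b\mid W]-p\mathbf 1$. For an estimator satisfying (2.1) with bounded $u$, formula (2.2) gives
$$\int G(\Sigma,\delta)\,d\Pi=\int\{2u\cdot u^\Pi-|u|^2\}\,dm_\Pi=\int\{|u^\Pi|^2-|u-u^\Pi|^2\}\,dm_\Pi . \tag{A.2}$$

The next lemma handles arbitrary competitors. It does not require the Bayes risk to be finite. Part (b) is a form of the method of Blyth (1951).

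**Lemma A.1** (a) *Let $\delta'$ be any estimator such that $G(\Sigma,\delta')\ge g(\Sigma)$ for all $\Sigma$, where $g$ is bounded, measurable and orthogonally invariant. Then*
$$\int g\,d\Pi\le\int\left\{|u^\Pi|^2-\|\delta'W-D(u^\Pi)\|^2\right\}dm_\Pi .$$

(b) *Let $\delta$ satisfy (2.1) with a bounded function $u(t)$. Suppose that nonzero finite invariant priors $\Pi^{(j)}$ have marginals $m_j\ge m_1$ and that $\int|u-u^{\Pi^{(j)}}|^2dm_j\to0$. Then $\delta$ is admissible.*

**Proof.** (a) Normalize $\Pi$ and write $\Sigma=O\Sigma_0O^\top$, where $\Sigma_0$ is drawn from the prior and $O$ is an independent Haar orthogonal matrix. Given $\Sigma_0$, the matrix $\Omega W$ is square integrable.

The law of $\Omega$ given $(W,\Sigma_0)$ is invariant under conjugation by each reflection $I_p-2h_ih_i^\top$. Hence each $h_i$ is an eigenvector of $E[\Omega\mid W,\Sigma_0]$, and
$$E[\Omega W\mid W,\Sigma_0]=D(u^0),\qquad u^0=E[b\mid W,\Sigma_0]-p\mathbf 1 .$$
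Decomposing the losses of $pW^+$ and $\delta'$ about this conditional mean yields
$$g(\Sigma_0)\le E\left[\,|u^0|^2-\|\delta'W-D(u^0)\|^2\;\middle|\;\Sigma_0\right].$$
Now integrate over $\Sigma_0$. Since $u^\Pi=E[u^0\mid W]$, replacing $u^0$ by $u^\Pi$ lowers both expected squares by the same finite amount $E|u^0-u^\Pi|^2$. This proves (a).

(b) Suppose that $G(\cdot,\delta')\ge G(\cdot,\delta)$. Apply (a) with $g=G(\cdot,\delta)$, and use (A.2) and the triangle inequality. This gives
$$\int\|\delta'W-\delta W\|^2dm_1\le\int\|\delta'W-\delta W\|^2dm_j\le4\int|u-u^{\Pi^{(j)}}|^2dm_j\to0 .$$
The measure $m_1$ has the same null sets as every $\mathcal W_p(\Sigma,n)$. Thus $\delta'W=\delta W$ almost surely, and the two risks coincide. ∎

### A.2 Two integral formulas

Both formulas rest on Cauchy's determinant
$$\det\left[\frac1{\ell_i+\lambda_k}\right]_{i,k=1}^n=\frac{\Delta(\ell)\Delta(\lambda)}{\prod_{i,k}(\ell_i+\lambda_k)} . \tag{A.3}$$

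**Lemma A.2** *With $\omega_1$ as in (3.4) and $x_i=\ell_i^{1/n}$, there is a constant $c_n>0$ such that*
$$\int\prod_{k=1}^{n-1}\prod_{i=1}^n(\ell_i+\lambda_k)^{-1}\,d\omega_1=c_n\frac{\Delta(x)}{\Delta(\ell)} .$$
*Inserting the factor $\sum_{k=1}^{n-1}\lambda_k^{-1}$ in the integrand multiplies the integral by $\beta_0$.*

**Proof.** Multiply (A.3) by $\lambda_n$, let $\lambda_n\to\infty$, and subtract the last row from the others. It follows that $\Delta(\ell)$ times the integrand, including the density of $\omega_1$, equals, up to a fixed sign,
$$\det\left[\frac1{\ell_n+\lambda_k}-\frac1{\ell_i+\lambda_k}\right]_{i,k=1}^{n-1}\det\left[\lambda_k^{j/n}\right]_{j,k=1}^{n-1}.$$
We apply Andréief's formula $\int\det[f_i(\lambda_k)]\det[g_j(\lambda_k)]\,d\lambda=(n-1)!\det[\int f_ig_j]$ together with
$$\int_0^\infty\lambda^\theta\left(\frac1{\ell_n+\lambda}-\frac1{\ell_i+\lambda}\right)d\lambda=\frac{\pi(\ell_i^\theta-\ell_n^\theta)}{\sin\pi\theta},\qquad0<|\theta|<1 . \tag{A.4}$$
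The result is a nonzero constant times $\det[x_i^j-x_n^j]_{i,j=1}^{n-1}=\pm\det M$, where $M=(x_i^j)_{1\le i\le n,\,0\le j<n}$ is a Vandermonde matrix. The integral is positive, so the first claim follows.

Multiplying $\det[\lambda_k^{j/n}]$ by $\sum_k\lambda_k^{-1}$ gives a sum of $n-1$ determinants. In the $j$th of them the exponent $j/n$ is replaced by $j/n-1$. By (A.4), this replacement changes the sign of the sine and multiplies column $j$ of $M$ by $L^{-1}$. By Cramer's rule, the integral is therefore multiplied by
$$-\sum_{j=1}^{n-1}(M^{-1}L^{-1}M)_{jj}=(M^{-1}L^{-1}M)_{00}-\mathrm{tr}\,L^{-1}.$$
The $(0,0)$ entry is the value at zero of the polynomial of degree less than $n$ that takes the value $1/\ell_i$ at $x_i$. Lagrange's formula shows that the right side is $\beta_0$. ∎

**Lemma A.3** *Let $K>0$ and $q(t)=(C+|t|^2)^{-K}$. Suppose that $C>n\pi^2$ and*
$$\theta_C:=\frac{3\pi n^2}{\sqrt{C-n\pi^2}}<1,\qquad(2n+2\pi)^{n(n-1)/2}\left\{(1-\theta_C)^{-K}-1\right\}<1 . \tag{A.5}$$
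*These conditions hold for all large $C$. Under them there is a positive measure $\omega_2$ on $(0,\infty)^n$ such that*
$$\int\prod_{k=1}^n\prod_{i=1}^n(\ell_i+\lambda_k)^{-1}\,d\omega_2=\prod_i\ell_i^{-1/2}\;\frac{\Delta(t)q(t)}{\Delta(\ell)} .$$

**Proof.** Write $\mathrm i=\sqrt{-1}$. Let $f$ be holomorphic near the strip $|\mathrm{Im}\,z|\le\pi$ and of polynomial growth there. Integrating $f(z)/\sinh\{(z-\log\ell)/2\}$ around the strip gives, for a scalar $\ell>0$,
$$f(\log\ell)=\frac1\pi\int_0^\infty\frac{(\ell/\lambda)^{1/2}}{\ell+\lambda}\cdot\frac{f(\log\lambda+\mathrm i\pi)+f(\log\lambda-\mathrm i\pi)}2\,d\lambda .$$
Extend $q$ by $q(z)=(C+\sum_kz_k^2)^{-K}$, and apply this formula to $\Delta q$ in each variable. The function that appears under the integral is
$$\Lambda(z)=2^{-n}\sum_{\sigma\in\{-1,1\}^n}\Delta(z+\mathrm i\pi\sigma)\,q(z+\mathrm i\pi\sigma),\qquad z_k=\log\lambda_k .$$
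It is real and antisymmetric. Averaging over permutations of $\lambda$ and using (A.3), we obtain the asserted formula with
$$d\omega_2=\frac1{\pi^nn!}\,\Delta(\lambda)\Lambda(z)\prod_k\lambda_k^{-1/2}\,d\lambda_k .$$
Since $\Delta(\lambda)$ and $\Delta(z)$ have the same sign, it remains to prove that $\Lambda(z)/\Delta(z)>0$.

Put $d=n(n-1)/2$. The polynomial $2^{-n}\sum_\sigma\Delta(z+\mathrm i\pi\sigma)(\sigma\cdot z)^j$ is antisymmetric, so it equals $\Delta(z)P_j(z)$ for a polynomial $P_j$. Comparison of the terms of highest degree gives $P_0=1$.

Fix a real $z$ and put $\varrho=1+|z|$. On the complex torus $|\zeta_k|=k\varrho$, $1\le k\le n$, we have
$$|\Delta(\zeta)|\ge\varrho^d,\qquad|\Delta(\zeta+\mathrm i\pi\sigma)|\le\{(2n+2\pi)\varrho\}^d,\qquad|\sigma\cdot\zeta|\le n^2\varrho .$$
The corresponding polydisc contains $z$, so the maximum principle gives $|P_j(z)|\le(2n+2\pi)^d(n^2\varrho)^j$.

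With $Q=C-n\pi^2+|z|^2$, we have $q(z+\mathrm i\pi\sigma)=Q^{-K}(1+2\pi\mathrm i\,\sigma\cdot z/Q)^{-K}$. Also $2\pi n^2\varrho/Q\le\theta_C$, because $C-n\pi^2\ge1$. The binomial series now yields
$$\left|Q^K\frac{\Lambda(z)}{\Delta(z)}-1\right|=\left|\sum_{j\ge1}\binom{-K}j\Big(\frac{2\pi\mathrm i}Q\Big)^jP_j(z)\right|\le(2n+2\pi)^d\{(1-\theta_C)^{-K}-1\}<1 .$$
This proves the positivity. ∎

### A.3 Proofs of the propositions

**Proof of Proposition 2.1.** The function $\coth(x/2)-\epsilon\coth(\epsilon x/2)$ is smooth and bounded, with a bounded derivative, and so is its limit at $\epsilon=0$. Hence $u$ is regular.

For distinct real $x,y,z$,
$$\coth(x-y)\coth(x-z)+\coth(y-x)\coth(y-z)+\coth(z-x)\coth(z-y)=1 .$$
Let $S_\epsilon=\sum_{i\ne j}\epsilon^2/\sinh^2\{\epsilon(t_i-t_j)/2\}$, understood as a limit when $\epsilon=0$. The identity above, together with $\coth^2=1+\sinh^{-2}$ and $n(n-1)+2\binom n3=\kappa$, gives
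$$|s^\epsilon|^2=\epsilon^2\kappa+S_\epsilon,\qquad\mathrm{div}\,s^\epsilon=-S_\epsilon/2 .$$
This computation is familiar from the Calogero–Sutherland systems; see Olshanetsky and Perelomov (1983).

The integrand in (2.3) is therefore
$$|s^1|^2-|s^\epsilon-e|^2+4\,\mathrm{div}(s^1-s^\epsilon+e)=(1-\epsilon^2)\kappa+(S_\epsilon-S_1)+2e\cdot s^\epsilon-|e|^2+4\,\mathrm{div}\,e .$$
Since $(\sinh x)/x$ is strictly increasing for $x>0$, we have $S_\epsilon>S_1$. This proves (2.4).

If $e_1\ge\dots\ge e_n$, then
$$e\cdot s^\epsilon=\sum_{i<j}(e_i-e_j)\,\epsilon\coth\frac{\epsilon(t_i-t_j)}2\ge\epsilon\sum_{i<j}(e_i-e_j)=\epsilon\,e\cdot r .$$
Substituting in (2.4) and using $|r|^2=\kappa$ gives (2.5). ∎

**Proof of Proposition 2.2.** Let $N=n(n+1)/2$. Fix $K>N/2$ and let $C$ satisfy (A.5). For $\xi>0$, use the prior (3.1) with $J=n$, $\alpha_0=p-n$ and $\alpha_1=\dots=\alpha_n=2$. Fix $\lambda_0=\xi$ and give $(\lambda_1,\dots,\lambda_n)$ the measure $\omega_2$.

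By Lemma A.3 and (A.1), the marginal density of $t$ is
$$c_{n,p}\,\Delta(t)\,(C+|t|^2)^{-K}\prod_i\Big(\frac{\ell_i}{\ell_i+\xi}\Big)^{(p-n)/2}. \tag{A.6}$$
It is integrable because $2K>N=n+n(n-1)/2$, so the prior is finite. By (3.3),
$$u_i^\Pi=u_i^C-\frac{(p-n)\xi}{\ell_i+\xi},\qquad u^C:=s^1-s^0+\frac{4Kt}{C+|t|^2}. \tag{A.7}$$

As $\xi\downarrow0$, the marginal measure of $W$ increases to a finite measure. Let $E_C$ denote expectation under the normalization of this limit. Under $E_C$, the vector $\tau=t/\sqrt C$ has density proportional to $\Delta(\tau)(1+|\tau|^2)^{-K}$ on $\tau_1>\dots>\tau_n$, which does not depend on $C$. As $C\to\infty$, the vector $u^C$ stays uniformly bounded and tends to $r$ for each fixed $\tau$. Thus
$$E_C|u^C-r|^2\to0 . \tag{A.8}$$

Suppose that an estimator has gain at least $g$, a constant, at every $\Sigma$. Lemma A.1(a) and the limit $\xi\downarrow0$ give $g\le E_C|u^C|^2$. By (A.8), $g\le|r|^2=\kappa$.

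For $\delta^{S*}$, formula (2.3) gives $G=E[2r\cdot s^1]-\kappa\ge\kappa$, so the bound is attained.

To prove inadmissibility we use the ordering argument of Sheena and Takemura (1992). Put $u^\Sigma=E[b\mid\ell]-p\mathbf 1$. Then
$$(p+u_i^\Sigma)/\ell_i=-2\,\partial\log F_\Sigma/\partial\ell_i .$$
The function $\log F_\Sigma$ is symmetric and convex in $\ell$. Hence $u^\Sigma$ lies in the closed convex set
$$\mathcal K_\ell=\{u:(p+u_1)/\ell_1\le\dots\le(p+u_n)/\ell_n\}.$$
By (2.2), $G=E[|u^\Sigma|^2-|u-u^\Sigma|^2]$ for every bounded $u(t)$.

Replace $r$ by its projection onto $\mathcal K_\ell$, which is bounded because $0\in\mathcal K_\ell$. This never increases the distance to $u^\Sigma$, and strictly decreases it when $r\notin\mathcal K_\ell$. The latter occurs when $\ell_1/\ell_2<(p+n-1)/(p+n-3)$, an event of positive probability. ∎

**Proof of Proposition 2.3.** The estimator (2.6) satisfies (2.1) with $u=u^C$. Apply (2.4) with $\epsilon=0$ and $e=4Kt/(C+|t|^2)$. Since $t\cdot s^0=n(n-1)$,
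$$2e\cdot s^0-|e|^2+4\,\mathrm{div}\,e=\frac{16K}{C+|t|^2}\left\{N-(K+2)\frac{|t|^2}{C+|t|^2}\right\}\ge0 .$$
Hence $G(\Sigma,\delta^C)>\kappa$.

Now use the priors of the preceding proof. Formulas (3.3) and (A.7) give
$$\psi_i=p-n+2\sum_{k=1}^nE\Big[\frac{\ell_i}{\ell_i+\lambda_k}\,\Big|\,W\Big]>0,$$
so $\delta^C$ is positive definite. The marginals increase as $\xi\downarrow0$. By (A.6), (A.7) and dominated convergence, $\int|u^C-u^\Pi|^2dm_\Pi\to0$. Lemma A.1(b) gives admissibility. ∎

**Proof of Proposition 3.1.** By Lemma A.2,
$$F(\ell)=c_n\frac{\Delta(x)}{\Delta(\ell)}\prod_i\ell_i^{-a/2}\;\mu(t),\qquad\mu(t)=\int_{-\infty}^\infty e^{(n+1)z/2-\eta|z|}\prod_i(1+e^{z-t_i})^{-a/2}\,dz, \tag{A.9}$$
where $z=\log\lambda_0$. The integral is finite because $na>n+1$.

Given $W$, the parameter $\lambda_0$ has law $\rho_\eta$ and is independent of the other $\lambda_k$. Since $n\ge2$, we have $\int\lambda^{-1}\rho_\eta(d\lambda)<\infty$. Differentiating the first formula of Lemma A.2, and using its second assertion, we get
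$$\sum_{k\ge1}E[(\ell_i+\lambda_k)^{-1}\mid W]=\beta_i,\qquad\sum_{k\ge1}E[\lambda_k^{-1}\mid W]=\beta_0 .$$
Thus (3.3) is finite and equals (3.5). It is positive definite, being an average of positive definite matrices.

By (A.1) and (A.9), the joint marginal density of $(t,z)$ is $\varphi(t-z\mathbf 1)e^{-\eta|z|}$, where, on $v_1>\dots>v_n$,
$$\varphi(v)=c_{n,p}\,c_n\,\Delta(e^{v_1/n},\dots,e^{v_n/n})\prod_ie^{-v_i}(1+e^{-v_i})^{-a/2}. \tag{A.10}$$
Here the powers of $e^z$ cancel because $(n-1)/2-n+(n+1)/2=0$.

The Vandermonde factor in (A.10) is at most $\prod_i(1+e^{v_i/n})^{n-1}$. Hence $\varphi$ is bounded by a product of functions of one variable which are $O(e^{-v_i/n})$ at $+\infty$ and $O(e^{(a/2-1)v_i})$ at $-\infty$. Since $a\ge4$, the function $\varphi$ is integrable and has finite moments of all orders. The mass of $\Pi_\eta$ equals the mass of its marginal, which is finite for $\eta>0$. ∎

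**Proof of Proposition 3.2.** *Dominance.* Differentiate (A.9) and use $2\ell_i/(\ell_i-\ell_j)=1+\coth\{(t_i-t_j)/2\}$, together with the same relation for the $x_i$. By (3.3), $\delta^{HB}_\eta$ satisfies (2.1) with $u=s^1-s^{1/n}+e$, where
$$e_i=\frac{n+1}n-2\frac{\partial\log\mu}{\partial t_i}=\frac{n+1}n-a\int\frac\lambda{\ell_i+\lambda}\,\rho_\eta(d\lambda). \tag{A.11}$$
The vector $e$ is regular, since its derivatives are combinations of means and covariances of bounded functions. Clearly $e_1\ge\dots\ge e_n$.

The integrand defining $\mu$ is log-concave in $(t,z)$. By the theorem of Prékopa (1973) that marginals of log-concave functions are log-concave, $\log\mu$ is concave. Hence $\mathrm{div}\,e\ge0$, and (2.5) applies with $\epsilon=1/n$.

The $z$-derivative of the integrand of $\mu$ integrates to zero, so
$$a\sum_i\int\frac\lambda{\ell_i+\lambda}\,\rho_\eta(d\lambda)=n+1-2\eta\int\mathrm{sgn}(\log\lambda)\,\rho_\eta(d\lambda).$$
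Thus $e=\frac{n+1}n\mathbf 1-\theta w$, where $|\theta-(n+1)|\le2\eta$, $0\le w_1\le\dots\le w_n$ and $\sum_iw_i=1$.

The extreme points of this set of vectors $w$ put mass $1/k$ on each of the last $k$ coordinates, $1\le k\le n$. At such a point $w\cdot r=-(n-k)$, and
$$\Big|\frac{n+1}n\mathbf 1-(n+1)w-\frac rn\Big|^2=\frac{(n+1)(n-k)}n\Big(\frac{n+1}k-2\Big)+\frac\kappa{n^2}.$$
The right side is largest at $k=1$, where it equals $\kappa(3n-2)/n^2$. By convexity this bound holds for every $w$ in the set. Since $|w|\le1$, inequality (2.5) gives
$$G(\Sigma,\delta^{HB}_\eta)>\kappa-\left\{\frac{\sqrt{\kappa(3n-2)}}n+2\eta\right\}^2 . \tag{A.12}$$

For $\eta=0$ this is (3.6). For $n\ge3$ we have $\kappa\ge8$ and $(3n-2)/n^2\le7/9$. Since $\sqrt8\,(1-\sqrt{7/9})>1/4$, the right side of (A.12) is then positive for $\eta\le1/8$.

*Admissibility.* For $\eta>0$, apply Lemma A.1(b) with the constant sequence $\Pi_\eta$.

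For $\eta=0$, we use the priors $\Pi_\eta$ with $\eta\downarrow0$. Their marginals $m_\eta$ increase as $\eta$ decreases. Let $u^{(\eta)}$ be the vector $u$ belonging to $\delta^{HB}_\eta$, and put $\chi(z)=e^{-\eta|z|}$. Write $E_0$, $\mathrm{Var}_0$ and $\mathrm{Cov}_0$ for moments of $z=\log\lambda$ under $\rho_0$. Then $dm_\eta=E_0[\chi]\,dm_0$, and (A.11) gives
$$u_i^{(\eta)}-u_i^{(0)}=-\frac a{E_0[\chi]}\,\mathrm{Cov}_0\Big(\frac\lambda{\ell_i+\lambda},\chi\Big).$$

If $0\le X\le1$ and $\chi'$ is an independent copy of $\chi$, then $|\mathrm{Cov}_0(X,\chi)|\le\frac12E_0|\chi-\chi'|$. Factor $\chi-\chi'$ as a difference of squares and apply the Cauchy–Schwarz inequality. This yields
$$\mathrm{Cov}_0(X,\chi)^2\le2E_0[\chi]\,\mathrm{Var}_0(\sqrt\chi)\le2E_0[\chi]\;E_0\Big[\big(\sqrt{\chi(z)}-\sqrt{\chi(t_1)}\big)^2\Big].$$
Using (A.10) and the substitution $v=t-z\mathbf 1$, we obtain
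$$\int|u^{(\eta)}-u^{(0)}|^2dm_\eta\le2na^2\int\varphi(v)\int\Big(\sqrt{\chi(z)}-\sqrt{\chi(z+v_1)}\Big)^2dz\,dv .$$
The inner integral is at most $v_1^2\int\{(\sqrt\chi\,)'\}^2dz=v_1^2\eta/2$. The right side is therefore at most $na^2\eta\int v_1^2\varphi(v)\,dv$, which tends to zero with $\eta$. Lemma A.1(b) completes the proof. ∎

**Proof of Proposition 4.1.** The estimator $\delta^{EB}(\hat\lambda)$ satisfies (2.1) with $u_i=-py_i$, where $y_i=\hat\lambda/(\ell_i+\hat\lambda)$. Both $\hat\lambda_H$ and $\hat\lambda_M$ are smooth, increasing in each $\ell_i$, and homogeneous of degree one. Hence $0\le\partial\log\hat\lambda/\partial t_i\le1$, and $u$ is regular.

Substitution in (2.3) gives the formula of KS, Proposition 3.1:
$$G=pE\Big[2(n+1)\sum_iy_i-(p+2)\sum_iy_i^2-2\Big(\sum_iy_i\Big)^2-4\sum_iy_i(1-y_i)\frac{\partial\log\hat\lambda}{\partial t_i}\Big]. \tag{A.13}$$
For both rules $\sum_iy_i\le c$, so $G\le2p(n+1)c$.

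By (3.6), the gain of $\delta^{HB}$ exceeds $(n+1)(n-1)^2(n-2)/(3n)$. This gives the stated condition on $c$. The condition covers $c=2(n-1)/p$ when $(n-1)(n-2)\ge12n$, which holds for $n\ge15$. ∎

**Proof of Proposition 4.2.** For any positive measurable $\hat\lambda$, define $y_i\in(0,1)$ as above. Apply (A.2) to the priors used for Proposition 2.2, let $\xi\downarrow0$, and use (A.8). This gives
$$\inf_\Sigma G(\Sigma,\delta^{EB}(\hat\lambda))\le\liminf_{C\to\infty}E_C\sum_if_i(y_i),\qquad f_i(y)=-2pr_iy-p^2y^2 . \tag{A.14}$$

(a) Fix $T>0$. With probability tending to one as $C\to\infty$, all the gaps $t_i-t_{i+1}$ exceed $2T$. In that event, all but at most one of the $y_i$ lie within $e^{-T}$ of $0$ or $1$. Moreover,
$$f_i(0)=0,\qquad f_i(1)\le p(2n-2-p)\le0,\qquad f_i(y)\le r_i^2\le(n-1)^2 .$$
Letting $T\to\infty$ shows that (A.14) is at most $(n-1)^2$.

Conversely, take $\hat\lambda=\hat\lambda_M$, so that $\sum_iy_i=c$ and $\sum_iy_i^2\le c^2$. As in KS, (A.13) gives $G\ge p\{2(n-1)c-pc^2\}$. This equals $(n-1)^2$ at $c=(n-1)/p$.

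(b) Fix $\tau$ and let $C\to\infty$. For $\hat\lambda_A$ we have $y_i\to1$ for $i\ge2$, while $f_1\le0$. Since $\sum_{i\ge2}r_i=-(n-1)$, the right side of (A.14) is at most $-p(p-2)(n-1)<0$.

For $\hat\lambda_G$, let $k$ be the number of the $\tau_i$ that lie below their average. For almost every $\tau$, the last $k$ of the $y_i$ tend to $1$ and the others tend to $0$. Thus
$$\sum_if_i(y_i)\to2pk(n-k)-p^2k .$$
The law of $\tau$ is invariant under $(\tau_1,\dots,\tau_n)\mapsto(-\tau_n,\dots,-\tau_1)$, so $k$ has mean $n/2$. Since $k(n-k)\le n^2/4$, the right side of (A.14) is at most $-np(p-n)/2<0$. ∎
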